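# BEYOND THE CONVEX LEARNING RATE: GRADIENT DESCENT FOR OVERPARAMETERIZED DEEP LINEAR NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent (GD) on a wide deep linear network is known to follow GD on the underlying convex problem when the learning rate is below the stability threshold of that problem. We ask whether the network also inherits the threshold and, if not, how the largest usable learning rate grows with the width $n$. We study smooth convex losses with bounded gradient, such as robust regression and non-separable logistic regression. With one hidden layer, the learning rate can exceed the convex threshold by a factor of order $\sqrt n$, and this order is sharp. In this range GD stays bounded and approaches stationarity from every initialization, however large. From every full-rank initialization it attains the minimal loss, provided the output is scalar or a generic condition holds. At any depth, with orthogonal initialization, GD stays bounded and approaches stationarity up to a factor of order $n^{1/4}$. The proofs use Lyapunov functions built from the imbalance between adjacent layers, and need no lower bound on the tangent kernel.

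## 1 INTRODUCTION

A deep linear network represents the same predictors as a linear model, so any difference in training comes from the parameterization. For wide networks and small learning rates, the difference is slight. Du & Hu (2019) and Hu et al. (2020) proved linear convergence from Gaussian and orthogonal initializations. Anonymous (n.d.), cited below as [SCA], showed for strongly convex losses that the whole trajectory stays close to that of convex GD with a rescaled learning rate. This holds below a learning rate $\eta_1$, which corresponds to the classical threshold $2/\beta$ for a $\beta$-smooth loss and does not depend on the width. For two layers, Zhang & Peyré (2026) prove global convergence outside the kernel regime, with a learning rate at most inversely proportional to the initial weight covariance.

Above the classical threshold, convex GD can cycle or behave chaotically (Meng et al., 2024), while neural networks often continue to train (Cohen et al., 2021). For the squared loss, the catapult mechanism gains a constant factor (Lewkowycz et al., 2020). Large steps also tend to balance the layers. This has been analyzed for factorization problems with the squared loss (Wang et al., 2022; Ghosh et al., 2025; Moon, 2026) and for scalar networks (Kreisler et al., 2023; Wang et al., 2023).

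The closest results concern Lipschitz losses. Huang et al. (2020) study large learning rates for linear networks on degenerate non-separable data. Ahn et al. (2023) prove convergence beyond the threshold for $h(xy)$, with scalar $x,y$ and an even convex Lipschitz $h$. Song & Yun (2023) extend that analysis to two-layer networks trained on one sample. These analyses follow a scalar residual. With general data, the residual can oscillate in several directions while the kernel degenerates in others.

In this paper, we treat general data and let the learning rate grow polynomially with the width. For two layers we find the sharp order $\sqrt n\,\eta_1$ (Theorems 3.1 and 3.2). The underlying fact is that GD on $L(V_2V_1)$ admits one constant step size that works for all initializations and all widths (Lemma 4.2). For arbitrary depth we prove stability up to order $n^{1/4}\eta_1$ (Theorem 3.3), using an inequality for a weighted sum of layer imbalances (Lemma 4.3).

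## 2 PRELIMINARIES

### 2.1 Problem setup

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms of a matrix. For vectors and tuples of matrices, $\|\cdot\|$ is the Euclidean norm. Given samples $(x_i,y_i)$, let

$$L(W)=\frac1m\sum_{i=1}^m h(Wx_i,y_i),\qquad W\in\mathbb R^{k\times r}.$$

We assume that the $x_i$ span $\mathbb R^r$. This loses no generality, because the loss and the updates below only involve the restriction of the first layer to the span of the data. After this restriction, the semi-norm $\|\cdot\|_X$ of [SCA] is the Frobenius norm. Convex GD is the iteration

$$W(t+1)=W(t)-\eta_*\nabla L(W(t)).\tag{1}$$

**Standing assumption.** $L$ is convex, $\nabla L$ is $\beta$-Lipschitz in the Frobenius norm, $\|\nabla L\|_F\le\ell$ everywhere, and the set of minimizers is nonempty and bounded. We denote a minimizer by $W_*$.

The gradient bound replaces the global strong convexity assumed in [SCA]. Remark 2 explains why a growth restriction is needed.

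**Lemma 2.1.** *There are $\mu,R>0$ such that*

$$\langle\nabla L(W),W\rangle\ge\mu\|W\|\quad\text{whenever }\|W\|\ge R.\tag{2}$$

*For any such pair, $\mu\le\ell$, $\|W_*\|<R$, and*

$$L(W)-L((1-s)W)\ge s\mu\|W\|\quad\text{if }\|W\|\ge2R,\ 0\le s\le\tfrac12.\tag{3}$$

We then say that $L$ has constants $(\beta,R,\ell,\mu)$.

**Example 2.1.** The assumption holds on any data for $h(z,y)=\varphi(z-y)$, where $\varphi(z)$ is the Huber function, $\sqrt{1+\|z\|^2}$ or $\sum_i\log\cosh z_i$. It also holds for binary logistic regression when every nonzero predictor gives some sample a negative margin.

**Definition 2.1.** A *saddle predictor* is a matrix $W$ with $W^T\nabla L(W)=0$, $\nabla L(W)W^T=0$ and $\nabla L(W)\ne0$. We call $L$ *regular* if it has at most countably many saddle predictors.

**Lemma 2.2.** *Every saddle predictor has rank less than $\min\{r,k\}$. In particular, $L$ is regular if $\min\{r,k\}=1$. If $h(z,y)=\varphi(z-y)$ with $\varphi\in C^2$ and $\nabla^2\varphi\succ0$, then $L$ is regular for almost all labels $(y_1,\dots,y_m)$.*

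### 2.2 Deep linear network setup

Consider $N\ge2$ layers with all hidden widths equal to $n$. Put $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity. We use the normalization $a_N=(n^{N-1}k)^{-1/2}$ of [SCA]. GD on $L(a_NW_{N:1})$ is

$$W_j(t+1)=W_j(t)-\eta\,a_NW_{N:j+1}(t)^T\,\nabla L(a_NW_{N:1}(t))\,W_{j-1:1}(t)^T.\tag{4}$$

Theorem 3.2 of [SCA] compares (4) with (1) at $\eta_*=N\eta/k$, for

$$\eta<\eta_1:=\frac{2k}{\beta N}.$$

To remove the width from the recursion, set

$$\varepsilon=\sqrt{k/n},\qquad V_j=W_j/\sqrt n,\qquad L_\varepsilon(F)=\varepsilon\big(L(F/\varepsilon)-L(W_*)\big).$$

Then $a_NW_{N:1}=V_{N:1}/\varepsilon$ and $\nabla L_\varepsilon(F)=\nabla L(F/\varepsilon)$. Substitution shows that (4) is GD on $L_\varepsilon(V_{N:1})$ with step

$$\gamma=\frac{\eta}{\sqrt{nk}}=\frac{2\varepsilon}{\beta N}\cdot\frac{\eta}{\eta_1},\qquad\text{and }L_\varepsilon\text{ has constants }(\beta/\varepsilon,\ \varepsilon R,\ \ell,\ \mu).\tag{5}$$

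This rescaling preserves regularity and the product $\beta R$.

### 2.3 Initialization schemes

**Gaussian initialization:** all weights are independent standard normal variables.

**Orthogonal initialization:** $W_j(0)^TW_j(0)=nI$ for $j<N$, and $W_N(0)W_N(0)^T=nI$. The last layer is uniformly distributed and independent of the others. For equal widths, this covers the one peak and special balanced schemes of [SCA].

Orthogonally initialized networks train inside a small subspace, as observed by Yaras et al. (2023). We use the following form of this fact.

**Lemma 2.3.** *Under orthogonal initialization there are orthonormal bases of the hidden layers in which GD changes only a subnetwork of width at most $r+k$. This subnetwork has the same product $V_{N:1}$ and follows GD with the same loss and step. Its initial weights satisfy $\sum_j\|V_j(0)\|_F^2\le N(r+k)$.*

## 3 MAIN THEOREMS

Write

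$$\mathcal E_{DLN}(t)=L(a_NW_{N:1}(t))-L(W_*),\qquad \mathcal S=\sum_{t\ge0}\sum_{j=1}^N\|W_j(t+1)-W_j(t)\|_F^2.$$

If $\mathcal S<\infty$, the gradient tends to zero. Every limit point of the weights is then critical, so there is no persistent oscillation.

### 3.1 The largest learning rate with one hidden layer

**Theorem 3.1.** *Let $N=2$, $n\ge1$, and*

$$0<\eta\le\frac{\sqrt{nk}}{224\,\Lambda},\qquad \Lambda:=\beta R+\frac{k\ell^3}{\mu^2}.\tag{6}$$

1. *From every initialization, the weights are bounded, $\mathcal S<\infty$, and $\mathcal E_{DLN}(t)$ converges.*
2. *If $L$ is regular and $[W_1(0),\,W_2(0)^T]$ has rank $r+k$, then $\mathcal E_{DLN}(t)\to0$.*

When $n\ge r+k$, the rank condition holds almost surely under both initialization schemes. Since $\eta_1=k/\beta$ for $N=2$, condition (6) allows $\eta/\eta_1$ of order $\sqrt n$.

*Remark 1.* Take $L(w)=\sqrt{1+(w-1)^2}$, so that $\beta=L''(1)=1$. For $\eta>\eta_1$, the minimizer repels iteration (1), which therefore converges only from the countably many points that land on it exactly. The network converges to it almost surely once $n\ge C(\eta/\eta_1)^2$. Thus the network does not inherit the failure of convex GD.

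**Theorem 3.2.** *Suppose $L$ is $C^2$ near $W_*\ne0$, $\nabla^2L(W_*)\succeq\alpha I$ with $\alpha>0$, and*

$$\frac{\eta}{\eta_1}>\frac\beta\alpha\left(\frac{n}{k\|W_*\|^2}\right)^{1-1/N}.\tag{7}$$

1. *Every set of weights representing $W_*$ is a linearly unstable fixed point of (4).*
2. *If moreover $N=2$, $r=k=1$ and $L$ is real analytic, then under Gaussian initialization $\mathcal E_{DLN}(t)\not\to0$ almost surely.*

Hence the exponent $1/2$ in Theorem 3.1 cannot be improved. Part 1 is a form of the known lower bound on the sharpness of minimizers (Mulayoff & Michaeli, 2020; Marion & Chizat, 2024). Theorem 3.1 shows that, for a fixed loss and two layers, this local obstruction is the only one up to a constant factor.

*Remark 2.* A step size independent of the initialization requires both the gradient bound and $N=2$. If all layers equal one scalar $u$, GD reads $u\mapsto u\big(1-\gamma u^{N-2}L'(u^N)\big)$. For every $\gamma>0$, this diverges from large $u$ if $N=2$ and $L'$ is unbounded above. By (2), it also diverges from large $u$ whenever $N\ge3$.

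### 3.2 Arbitrary depth

**Theorem 3.3.** *There is a constant $C=C(N,r,k,\beta,R,\ell,\mu)$ with the following property. Let $\eta>0$ and $\rho=\max\{1,\eta/\eta_1\}$, and suppose*

$$n\ge C\rho^4.$$

*Then, for every realization of the orthogonal initialization, the weights are bounded, $\mathcal S\le Cn\rho$, and $\mathcal E_{DLN}(t)$ converges. Moreover,*

$$\mathcal E_{DLN}(t)\to0\qquad\text{or}\qquad\sigma_{\min}(a_NW_{N:1}(t))\to0.$$

*Remark 3.* For scalar output, the network either minimizes the loss or tends to the zero predictor. For $N\ge3$ we have not excluded the second alternative. At those depths we also do not treat Gaussian initialization, and we do not claim that the exponent $1/4$ is optimal.

## 4 INSIGHTS FOR THEOREMS 3.1 AND 3.3

In this section, $L$ is any loss with constants $(\beta,R,\ell,\mu)$ and minimum zero. The results will be applied to $L_\varepsilon$. Put

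$$\theta=(V_1,\dots,V_N),\quad F=V_{N:1},\quad f(\theta)=L(F),\quad G=\nabla L(F).$$

The blocks of $\nabla f$ are $\nabla_j=V_{N:j+1}^TGV_{j-1:1}^T$. Let $p=\|\nabla f(\theta)\|^2$. A prime denotes a quantity evaluated at $\theta'=\theta-\gamma\nabla f(\theta)$.

**What replaces the descent lemma?** The loss is not monotone at these learning rates. Following Davis & Drusvyatskiy (2019), we use its Moreau envelope, together with the gap between the two:

$$M(\theta)=\min_\phi\Big\{f(\phi)+\frac\lambda2\|\phi-\theta\|^2\Big\},\qquad\Gamma=f-M\ge0.$$

Every test direction $\delta$ gives a lower bound

$$\Gamma\ge f(\theta)-f(\theta+\delta)-\tfrac\lambda2\|\delta\|^2.\tag{8}$$

The next lemma is a form of their one-step inequality.

**Lemma 4.1.** *Suppose $\phi$ attains $M(\theta)$ and $f(\phi)\ge f(\theta)+\langle\nabla f(\theta),\phi-\theta\rangle-\frac\lambda2\|\phi-\theta\|^2$. Then*

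$$M'\le M-\gamma\lambda\Gamma+\tfrac12\lambda\gamma^2p.\tag{9}$$

**What pays for the error term?** The last term in (9) normally prevents convergence at a constant step size. In a linear network, it is offset by a change in the imbalances

$$D_j=V_jV_j^T-V_{j+1}^TV_{j+1},\qquad1\le j<N.$$

Gradient flow conserves these matrices (Arora et al., 2018; Du et al., 2018), because $\nabla_jV_j^T=V_{j+1}^T\nabla_{j+1}$. For GD, the same identity gives

$$D_j'=D_j+\gamma^2E_j,\qquad E_j=\nabla_j\nabla_j^T-\nabla_{j+1}^T\nabla_{j+1}.\tag{10}$$

For two layers, we split the gradient in two. One part shrinks the large eigenvalues of $D_1$ in absolute value. The other has curvature controlled by $\|F\|$ alone, and is therefore bounded in terms of $\Gamma$. This gives a Lyapunov function on the entire parameter space.

**Lemma 4.2.** *Let $N=2$, $\lambda=\ell$ and $\gamma\le1/(224\Lambda)$. For every width and every $\theta$, the function $\Phi=M+2\ell\|D_1\|_*$ satisfies*

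$$\Phi'\le\Phi-\tfrac12\gamma\ell\,\Gamma-\tfrac12\gamma^2\ell\,p.$$

**Why does the mechanism survive depth?** An individual imbalance can grow. However, neighboring imbalances interact through a discrete Laplacian, so a concave weighting of them decreases up to two boundary terms. Define

$$w_j=j(N-j),\qquad q_j=\|V_{j+1}\nabla_j\|_F^2+\|\nabla_{j+1}V_j\|_F^2,\qquad q=\sum_{j=1}^{N-1}q_j,$$

$$\tau=\|F^TG\|_F^2+\|GF^T\|_F^2.$$

**Lemma 4.3.** *For all weights and every matrix $G$,*

$$\sum_{j=1}^{N-1}w_j\langle D_j,E_j\rangle\le(N-1)\tau-q.$$

Here $q$ controls the failure of the descent lemma, and $\Gamma$ controls $\tau$. As a result, when $R$ is small, the step can be of order $\beta^{-1/2}$ instead of $\beta^{-1}$.

**Lemma 4.4.** *Fix the layer dimensions, $\ell$, $\mu$ and $K>0$. There are $c,C>0$, independent of $\beta$, $R$ and $\gamma$, with the following property. If $\|\theta(0)\|\le K$ and*

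$$\gamma\beta\ge1,\qquad\gamma^2\beta\le c,\qquad\gamma\beta R\le c,\tag{11}$$

*then $\sup_t\|\theta(t)\|\le C$, $\gamma^2\sum_tp(t)\le C\gamma\beta$, and $f(\theta(t))$ converges.*

## 5 OVERVIEW OF THE PROOFS

Appendix A proves the preliminary lemmas and Lemma 4.1. Appendix B proves Lemma 4.2 and deduces Theorem 3.1. Saddles are excluded deterministically: a full-rank pair of layers must contain an unstable direction, in the spirit of Chizat & Bach (2018). Appendix C proves Lemmas 4.3 and 4.4, and combines them with Lemma 2.3 to obtain Theorem 3.3. Appendix D proves Theorem 3.2.

## REFERENCES

K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, and Y. Zhang. Learning threshold neurons via the "edge of stability". *NeurIPS*, 2023.

Anonymous. Sharp convergence analysis of gradient descent for overparameterized deep linear neural networks. Manuscript, n.d. [SCA]

S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

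L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1), 2019.

S. Du and W. Hu. Width provably matters in optimization for deep linear neural networks. *ICML*, 2019.

S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar, and Q. Qu. Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531, 2025.

W. Hu, L. Xiao, and J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. *ICLR*, 2020.

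W. Huang, W. Du, R. Y. D. Xu, and C. Liu. Implicit bias of deep linear networks in the large learning rate phase. arXiv:2011.12547, 2020.

I. Kreisler, M. S. Nacson, D. Soudry, and Y. Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. *ICML*, 2023.

A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, and G. Gur-Ari. The large learning rate phase of deep learning: The catapult mechanism. arXiv:2003.02218, 2020.

P. Marion and L. Chizat. Deep linear networks for regression are implicitly regularized towards flat minima. *NeurIPS*, 2024.

S. Y. Meng, A. Orvieto, D. Y. Cao, and C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.

J. Moon. State-dependent Lyapunov analysis of rank-1 matrix factorization. arXiv:2604.26993, 2026.

R. Mulayoff and T. Michaeli. Unique properties of flat minima in deep networks. *ICML*, 2020.

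M. Song and C. Yun. Trajectory alignment: Understanding the edge of stability phenomenon via bifurcation theory. *NeurIPS*, 2023.

Y. Wang, M. Chen, T. Zhao, and M. Tao. Large learning rate tames homogeneity: Convergence and balancing effect. *ICLR*, 2022.

Y. Wang, Z. Xu, T. Zhao, and M. Tao. Good regularity creates large learning rate implicit biases: Edge of stability, balancing, and catapult. arXiv:2310.17087, 2023.

C. Yaras, P. Wang, W. Hu, Z. Zhu, L. Balzano, and Q. Qu. The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154, 2023.

S. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## A PROOFS OF THE BASIC PROPERTIES

*Proof of Lemma 2.1.* Choose $a$ so that all minimizers lie at Frobenius distance less than $a$ from $W_*$. On the sphere of radius $a$ about $W_*$, we have $L-L(W_*)\ge b$ for some $b>0$. By convexity, $L(W)-L(W_*)\ge(b/a)\|W-W_*\|_F$ outside this sphere. Since $\langle\nabla L(W),W\rangle\ge L(W)-L(0)$, inequality (2) follows.

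Applying (2) to a rank-one matrix gives $\mu\le\ell$, and $\nabla L(W_*)=0$ gives $\|W_*\|<R$. Finally, convexity and (2) yield

$$L(W)-L((1-s)W)\ge\langle\nabla L((1-s)W),sW\rangle\ge s\mu\|W\|.\qquad\square$$

*Proof of Lemma 2.2.* If $W$ has rank $k$, then $W^TZ=0$ forces $Z=0$. If it has rank $r$, then $ZW^T=0$ forces $Z=0$. This proves the rank statement.

For the last statement, fix $s$ and let

$$\mathcal N_s=\{(W,Z):\operatorname{rank}W=s,\ W^TZ=0,\ ZW^T=0\}.$$

This is the normal bundle of the rank-$s$ matrices, a smooth manifold of dimension $kr$. On $\mathcal N_s\times\mathbb R^{km}$, consider the $C^1$ map

$$(W,Z,y)\mapsto Z-\frac1m\sum_i\nabla\varphi(Wx_i-y_i)x_i^T.$$

Its derivative in $y$ is onto, because $\nabla^2\varphi\succ0$ and the $x_i$ span $\mathbb R^r$. Its zero set is therefore a $C^1$ manifold of dimension $km$. Apply Sard's theorem to the projection of this manifold to $y\in\mathbb R^{km}$. Almost every fiber is discrete, hence countable. Every saddle predictor appears in such a fiber for one of the finitely many values of $s$. $\square$

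*Proof of Lemma 2.3.* Orthogonal changes of hidden bases commute with GD. Choose them so that $V_j(0)=I$ for $1<j<N$. Let $\mathcal H$ be spanned by the columns of $V_1(0)$ and $V_N(0)^T$, so $\dim\mathcal H\le r+k$.

Suppose the columns of $V_1$ and $V_N^T$ lie in $\mathcal H$, and every middle layer is block diagonal with respect to $\mathcal H\oplus\mathcal H^\perp$. Then the columns of $V_{j:1}$ and $V_{N:j+1}^T$ lie in $\mathcal H$ for $1\le j<N$. Each $\nabla_j$ is therefore the gradient of the restricted network, extended by zero. The block structure persists by induction. Each restricted initial layer has spectral norm one and rank at most $r+k$, which gives the norm bound. $\square$

*Proof of Lemma 4.1.* The hypothesis says that $\langle\nabla f(\theta),\phi-\theta\rangle\le-\Gamma$. Using $\phi$ as a competitor in $M(\theta')$ gives

$$M'\le f(\phi)+\tfrac\lambda2\|\phi-\theta+\gamma\nabla f(\theta)\|^2\le M-\gamma\lambda\Gamma+\tfrac12\lambda\gamma^2p.\qquad\square$$

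## B ONE HIDDEN LAYER

We use the notation of Section 4, with $U=V_1$, $V=V_2$, $D=UU^T-V^TV$, $\omega=\|F\|$ and $\lambda=\ell$. Thus $\nabla_1=V^TG$ and $\nabla_2=GU^T$. Since $\Lambda\ge\ell$, the step in Lemma 4.2 satisfies $\gamma\ell\le1/224$.

**Lemma B.1.** *Let $\Pi$ be an orthogonal projection commuting with $D$, and let $a\ge0$. If $D\preceq aI$ on the range of $\Pi$, then $\|\Pi U\|^2\le\omega+a$. If $D\succeq-aI$ on that range, then $\|V\Pi\|^2\le\omega+a$.*

*Proof.* Let $\sigma=\|\Pi U\|$, which we may assume positive. Take a unit vector $x$ in the range of $\Pi$ with $\Pi UU^Tx=\sigma^2x$. Since $(I-\Pi)Dx=0$,

$$y:=(I-\Pi)UU^Tx=(I-\Pi)V^TVx.$$

Consequently,

$$\omega\sigma\|Vx\|\ge\langle Vx,FU^Tx\rangle=\langle V^TVx,\sigma^2x+y\rangle=\sigma^2\|Vx\|^2+\|y\|^2.$$

Hence $\sigma\|Vx\|\le\omega$. Also $\|Vx\|^2=\sigma^2-\langle x,Dx\rangle\ge\sigma^2-a$. Thus $\sigma^2(\sigma^2-a)\le\omega^2$, which implies $\sigma^2\le\omega+a$. For the second statement, replace $(U,V)$ by $(V^T,U^T)$. $\square$

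Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $D$ for $(\omega,\infty)$ and $(-\infty,-\omega)$. Lemma B.1 gives

$$\|(I-\Pi_+)U\|^2\le2\omega,\qquad\|V(I-\Pi_-)\|^2\le2\omega.\tag{12}$$

Define

$$S_1=(I-\Pi_-)\nabla_1,\qquad S_2=\nabla_2(I-\Pi_+),\qquad Q=\|S_1\|_F^2+\|S_2\|_F^2.$$

Then $p-Q=\|\Pi_-\nabla_1\|_F^2+\|\nabla_2\Pi_+\|_F^2$.

**Lemma B.2.** *If $2\gamma^2\ell^2\le1$, then $\|D'\|_*\le\|D\|_*-\frac12\gamma^2p+\frac72\gamma^2Q$.*

*Proof.* Consider the block diagonal matrix

$$\widetilde D=D-\gamma^2\Pi_+\nabla_2^T\nabla_2\Pi_++\gamma^2\Pi_-\nabla_1\nabla_1^T\Pi_-.$$

Lemma B.1 with $a=0$ gives $\|V\Pi_+\|^2\le\omega$. Therefore

$$\Pi_+\nabla_2^T\nabla_2\Pi_+\preceq\ell^2\Pi_+UU^T\Pi_+\preceq\ell^2(D\Pi_++\omega\Pi_+)\preceq2\ell^2D\Pi_+.$$

The $\Pi_+$ block of $\widetilde D$ is thus positive semidefinite. By symmetry, its $\Pi_-$ block is negative semidefinite. The remaining block equals that of $D$, so taking traces gives

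$$\|\widetilde D\|_*=\|D\|_*-\gamma^2(p-Q).$$

By (10), $D'-\widetilde D$ consists of the terms containing $S_1$ or $S_2$. The inequality $\|AB\|_*\le\|A\|_F\|B\|_F$ and Cauchy–Schwarz give

$$\|D'-\widetilde D\|_*\le\gamma^2\big(2\sqrt{(p-Q)Q}+Q\big)\le\gamma^2\big(\tfrac12(p-Q)+3Q\big).$$

Adding the two estimates proves the lemma. $\square$

**Lemma B.3.** *We have $Q\le16\Lambda\Gamma$. If $\omega\ge2R$, then also $\Gamma\ge\mu^2\omega/(4k\ell)$.*

*Proof.* **Case 1: $\omega<2R$.** Take $\delta=-s(S_1,S_2)$. The product becomes

$$F-s(VS_1+S_2U)+s^2S_2S_1.$$

We have $\langle G,VS_1+S_2U\rangle=Q$ and $\|S_2S_1\|_F\le Q/2$. By (12), $\|VS_1+S_2U\|_F^2\le4\omega Q$. Use smoothness for the term linear in $s$ and the gradient bound for the quadratic term. Then (8) gives

$$\Gamma\ge sQ-(2\beta\omega+\ell)s^2Q.$$

Optimizing over $s$ yields $Q\le(8\beta\omega+4\ell)\Gamma\le16\Lambda\Gamma$.

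**Case 2: $\omega\ge2R$.** Let $\Pi$ project onto the strictly negative spectral subspace of $D$. The matrix $V$ is injective on this subspace, so $\operatorname{rank}\Pi\le k$. Both $\Pi U$ and $V(I-\Pi)$ have rank at most $k$. By Lemma B.1, each has squared Frobenius norm at most $k\omega$.

Take $\delta=-s(\Pi U,\,V(I-\Pi))$ with $s=\mu/(2k\ell)\le1/2$. The product becomes exactly

$$V\big(I-s(I-\Pi)\big)(I-s\Pi)U=(1-s)F.$$

By (3) and (8),

$$\Gamma\ge s\mu\omega-k\ell s^2\omega=\frac{\mu^2\omega}{4k\ell}.$$

On the other hand, (12) gives $Q\le4\ell^2\omega$. Thus $Q\le16k\ell^3\Gamma/\mu^2\le16\Lambda\Gamma$. $\square$

*Proof of Lemma 4.2.* For every $\delta=(\delta_1,\delta_2)$, convexity of $L$ gives

$$f(\theta+\delta)\ge f(\theta)+\langle\nabla f,\delta\rangle+\langle G,\delta_2\delta_1\rangle\ge f(\theta)+\langle\nabla f,\delta\rangle-\tfrac\ell2\|\delta\|^2.$$

Hence Lemma 4.1 applies with $\lambda=\ell$. Together with Lemma B.2, it gives

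$$\Phi'-\Phi\le-\gamma\ell\Gamma-\tfrac12\gamma^2\ell p+7\gamma^2\ell Q.$$

By Lemma B.3, the last term is at most $112\gamma^2\ell\Lambda\Gamma\le\frac12\gamma\ell\Gamma$. $\square$

*Proof of Theorem 3.1.* The rescaling (5) preserves $\Lambda$, and (6) becomes $\gamma\le1/(224\Lambda)$. We work with the rescaled loss and its constants.

**Part 1.** Since $\Phi\ge0$, Lemma 4.2 shows that $\Phi(t)$ converges, $D(t)$ is bounded, and

$$\sum_t\Gamma(t)<\infty,\qquad\sum_tp(t)<\infty.$$

In particular, $\mathcal S=n\gamma^2\sum_tp(t)<\infty$. Since $\Gamma(t)$ is bounded, Lemma B.3 bounds $\omega(t)$. Lemma B.1 with $\Pi=I$ and $a=\|D\|$ then bounds both layers.

By (10), $\|D'-D\|_*\le\gamma^2p$, so $D(t)$ converges. Therefore $M=\Phi-2\ell\|D\|_*$ converges, and so does $f=M+\Gamma$.

**Part 2.** Suppose that the limit of $f$ is positive. We have $F^TG=U^T\nabla_1\to0$ and $GF^T=\nabla_2V^T\to0$. Every limit point of $F(t)$ is therefore a saddle predictor. The sequence $F(t)$ is bounded and its increments tend to zero, so its set of limit points is connected. By regularity this set is countable, hence a single point. Thus $G(t)\to G_\infty\ne0$.

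Put $Z=[U,V^T]$. The update is

$$Z(t+1)=Z(t)B_t,\qquad B_t=\begin{pmatrix}I&-\gamma G(t)^T\\-\gamma G(t)&I\end{pmatrix}.$$

Each $B_t$ is symmetric positive definite, so $Z(t)$ keeps full column rank. The limit $B_\infty$ has largest eigenvalue $a=1+\gamma\|G_\infty\|>1$. Let $\Pi$ project onto the corresponding eigenspace, and let $b\in(0,a)$ bound the other eigenvalues. Choose $\xi>0$ with $a-2\xi>\max\{1,b+2\xi\}$, and $t_0$ with $\|B_t-B_\infty\|\le\xi$ for $t\ge t_0$.

Since $Z(t_0)^T$ is onto, there is $z$ such that $Z(t_0)^Tz$ is a nonzero vector in the range of $\Pi$. The vectors $x_t=Z(t)^Tz$ satisfy $x_{t+1}=B_tx_t$. If $t\ge t_0$ and $\|(I-\Pi)x_t\|\le\|\Pi x_t\|$, then

$$\|\Pi x_{t+1}\|\ge(a-2\xi)\|\Pi x_t\|,\qquad\|(I-\Pi)x_{t+1}\|\le(b+2\xi)\|\Pi x_t\|.$$

The condition on $x_t$ therefore persists, and $x_t$ grows geometrically. This contradicts the boundedness of $Z(t)$. $\square$

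## C ARBITRARY DEPTH

*Proof of Lemma 4.3.* For $0\le j\le N$, put $T_j=V_{N:j+1}^TGV_{j:1}^T$ and $\tau_j=\|T_j\|_F^2$. Then $T_0=F^TG$, $T_N=GF^T$ and $\tau=\tau_0+\tau_N$. Moreover, $T_j=\nabla_jV_j^T$ for $j\ge1$, and $T_j=V_{j+1}^T\nabla_{j+1}$ for $j<N$. Expanding the inner product gives

$$\langle D_j,E_j\rangle=\|V_j^T\nabla_j\|_F^2+\|\nabla_{j+1}V_{j+1}^T\|_F^2-q_j=\tau_{j-1}+\tau_{j+1}-q_j.$$

For $1\le j<N$, the two expressions for $T_j$ give

$$\tau_j=\langle\nabla_jV_j^T,\,V_{j+1}^T\nabla_{j+1}\rangle=\langle V_{j+1}\nabla_j,\,\nabla_{j+1}V_j\rangle\le q_j/2.$$

The weights satisfy $w_0=w_N=0$ and $w_{j-1}+w_{j+1}=2(w_j-1)\ge0$ for $1\le j<N$. Hence

$$\sum_{j=1}^{N-1}w_j\langle D_j,E_j\rangle=(N-1)\tau+\sum_{j=1}^{N-1}\big(2(w_j-1)\tau_j-w_jq_j\big)\le(N-1)\tau-q.\qquad\square$$

*Proof of Lemma 4.4.* We take $c\le1$. Then (11) implies $\gamma\le c$, $R\le1$ and $\beta\ge1$. Let

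$$\Psi=\sum_{j=1}^{N-1}w_j\|D_j\|_F^2.$$

We first choose a ball that will contain the trajectory. Since $f\le\ell\|F-W_*\|_F$ and $\|W_*\|<1$, there is $K_1$, depending only on the fixed data, with

$$\Psi(0)+2f(\theta(0))\le K_1.$$

If all $D_j$ vanish, then $F^TF=(V_1^TV_1)^N$ and all layers have the same Frobenius norm. Thus $\sqrt\Psi+\|F\|^{2/N}$ vanishes only at $\theta=0$. This function is continuous and homogeneous of degree two, so it is at least a positive constant times $\|\theta\|^2$. We can therefore fix $A\ge K+1$ such that

$$\Psi\le K_1\ \text{ and }\ \|\theta\|\ge A-1\quad\Longrightarrow\quad\|F\|\ge1.\tag{13}$$

In the three claims below, $\|\theta\|\le A$. Constants may depend on $A$ and the fixed data, but not on $\beta$, $R$ or $\gamma$. The constant $c$ is chosen last. On this ball $f\le C$ and $p\le C$, so we may assume $\gamma\sqrt p\le1$. Let $J\delta=\sum_jV_{N:j+1}\delta_jV_{j-1:1}$. For $\|\delta\|\le1$,

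$$\|F(\theta+\delta)-F(\theta)-J\delta\|_F\le C\|\delta\|^2.\tag{14}$$

**Claim 1.** $\Psi'\le\Psi-\gamma^2q+2N\gamma^2\tau$.

Put $H_j=V_{N:j+2}^TGV_{j-1:1}^T$, so that $\nabla_j=V_{j+1}^TH_j$ and $\nabla_{j+1}=H_jV_j^T$. Then

$$\nabla_j^T\nabla_j=H_j^T(V_{j+1}\nabla_j),\qquad\nabla_{j+1}\nabla_{j+1}^T=(\nabla_{j+1}V_j)H_j^T.$$

Since $\|YY^T\|_F=\|Y^TY\|_F$ for every matrix $Y$, we get $\|E_j\|_F^2\le2\|H_j\|^2q_j\le Cq_j$. By (10) and Lemma 4.3,

$$\Psi'\le\Psi+2\gamma^2\big((N-1)\tau-q\big)+C\gamma^4q.$$

This proves the claim for small $c$.

**Claim 2.** There is $C_1\ge1$ with $f'\le f-\frac34\gamma p+C_1\beta\gamma^2q$.

Every summand of $J\nabla f$ contains a factor $V_{j+1}\nabla_j$ or $\nabla_NV_{N-1}$. Hence $\|J\nabla f\|_F^2\le Cq$. By (14), the gradient bound and smoothness,

$$f'\le L(F-\gamma J\nabla f)+C\gamma^2p\le f-\gamma p+C\beta\gamma^2q+C\gamma^2p.$$

This proves the claim for small $c$.

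**Claim 3.** For a sufficiently large constant $\lambda\ge1$, inequality (9) holds and $\tau\le C_2(1+\beta R^2)\Gamma$.

If $\lambda\ge2f$ on the ball, every minimizer $\phi$ defining $M(\theta)$ satisfies $\|\phi-\theta\|\le1$. After enlarging $\lambda$, convexity of $L$ and (14) give the hypothesis of Lemma 4.1. We also require $\lambda\ge2\mu A^{N-2}$.

Suppose $\|F\|\le2R$. Replace $V_1$ by $V_1(I-sT_0)$, which changes $F$ to $F-sFT_0$. By (8),

$$\Gamma\ge s\tau_0-\tfrac12s^2(4\beta R^2+\lambda A^2)\tau_0.$$

Optimizing over $s$ gives $\tau_0\le2(4\beta R^2+\lambda A^2)\Gamma$. Replacing $V_N$ by $(I-sT_N)V_N$ gives the same bound for $\tau_N$.

Suppose instead that $\|F\|>2R$. Replace $V_1$ by $(1-s)V_1$, with $s=\mu\|F\|/(\lambda A^2)\le1/2$. Then (3) and (8) give $\Gamma\ge\mu^2\|F\|^2/(2\lambda A^2)$. Since $\tau\le2\ell^2\|F\|^2$, the claim follows.

**Conclusion.** Define

$$\Phi=\Psi+\frac1{C_1\beta}\Big(f+\frac M{\lambda\gamma}\Big).$$

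When the three claims are combined, the terms in $q$ cancel:

$$\Phi'-\Phi\le-\frac1{C_1\beta}\Big(\frac\gamma4p+\Gamma-2NC_1\beta\gamma^2\tau\Big).$$

By Claim 3 and (11), $\beta\gamma^2\tau\le C_2(c+c^2)\Gamma$. For small $c$, we obtain

$$\Phi'-\Phi\le-\frac1{C_1\beta}\Big(\frac\gamma4p+\frac12\Gamma\Big)\qquad\text{whenever }\|\theta\|\le A.\tag{15}$$

We now prove by induction that $\|\theta(t)\|\le A$ and $\Phi(t)\le K_1$. Both hold initially, since $M\le f$ and $C_1,\lambda,\beta,\gamma\beta\ge1$. The bound on $\Phi$ persists by (15). If $\|\theta\|\le A-1$, then $\|\theta'\|\le A$. Otherwise, $\Psi\le\Phi\le K_1$ and (13) give $\|F\|\ge1\ge R$. By (2), for small $c$,

$$\|\theta'\|^2=\|\theta\|^2-2N\gamma\langle G,F\rangle+\gamma^2p\le\|\theta\|^2-2N\gamma\mu+C\gamma^2\le\|\theta\|^2.$$

This completes the induction.

Summing (15) gives $\gamma^2\sum_tp(t)\le4C_1K_1\gamma\beta$ and $\Gamma(t)\to0$. By (10), each $D_j(t)$ converges, so $\Psi(t)$ converges. Since $\Phi(t)$ converges and $M=f-\Gamma$, the sequence $f(\theta(t))$ converges. $\square$

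*Proof of Theorem 3.3.* By Lemma 2.3, it suffices to consider a network of width at most $r+k$ with $\|\theta(0)\|^2\le N(r+k)$. There are finitely many such architectures, so the constants of Lemma 4.4 can be chosen independently of $n$.

Use $\widetilde\beta=\max\{\beta/\varepsilon,1/\gamma\}$ as the smoothness constant of $L_\varepsilon$. By (5), $\gamma\le\varepsilon\rho/\beta$. Therefore

$$1\le\gamma\widetilde\beta\le\rho,\qquad\gamma^2\widetilde\beta\le\varepsilon\rho^2/\beta,\qquad\gamma\widetilde\beta\cdot\varepsilon R\le\varepsilon\rho R.$$

Since $\varepsilon=\sqrt{k/n}$, condition (11) holds when $n\ge C\rho^4$. Lemma 4.4 gives boundedness, convergence of the loss, and $\mathcal S=n\gamma^2\sum_tp(t)\le Cn\rho$.

Finally, $F^TG=V_1^T\nabla_1\to0$ and $GF^T=\nabla_NV_N^T\to0$. If the limiting loss is not minimal, every limit point of $F(t)$ is a saddle predictor. Each is rank deficient by Lemma 2.2, so $\sigma_{\min}(F(t))\to0$. $\square$

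## D SHARPNESS OF THE EXPONENT

*Proof of Theorem 3.2.* **Part 1.** Work with $f=L_\varepsilon(F)$ at weights with $F=\varepsilon W_*$. The Hessian of $f$ is $\varepsilon^{-1}J^*\nabla^2L(W_*)J$, so its largest eigenvalue is at least $\alpha\|J\|^2/\varepsilon$. Let $u,v$ be leading unit singular vectors of $F$. Then

$$\|J\|^2\ge\|J^*(uv^T)\|^2=\sum_{j=1}^N\|V_{N:j+1}^Tu\|^2\|V_{j-1:1}v\|^2.$$

By Cauchy–Schwarz, the product of these $N$ summands is

$$\prod_{j=1}^{N-1}\|V_{N:j+1}^Tu\|^2\|V_{j:1}v\|^2\ge\|F\|^{2(N-1)}.$$

The arithmetic–geometric mean inequality gives $\|J\|^2\ge N\|F\|^{2-2/N}$. By (5) and (7),

$$\gamma\lambda_{\max}(\nabla^2f)\ge\frac{2\alpha}\beta\,\frac\eta{\eta_1}\Big(\frac{k\|W_*\|^2}n\Big)^{1-1/N}>2.$$

The Jacobian of the GD map therefore has an eigenvalue below $-1$.

**Part 2.** Now $F$ and $G$ are scalars, and

$$F(t+1)=F-\gamma\|\theta\|^2G+\gamma^2G^2F,\qquad\|\theta\|^2\ge2|F|.$$

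Put $e=F-\varepsilon W_*$. As $e\to0$, the ratio $G/e$ tends to $L''(W_*)/\varepsilon\ge\alpha/\varepsilon$. Condition (7) reads $2\gamma\alpha|W_*|>2$. Uniformly over the weights, for sufficiently small $e(t)\ne0$,

$$\frac{e(t+1)}{e(t)}\le1-2\gamma\alpha|W_*|+o(1)<-1.$$

The minimizer is unique, so $\mathcal E_{DLN}(t)\to0$ implies $e(t)\to0$. By the last inequality, this requires $e(t)=0$ at some finite time.

For each $t$, the quantity $e(t)$ is a real analytic function of $\theta(0)$. It is not identically zero, because $\theta=0$ is a fixed point and $W_*\ne0$. Its zero set thus has Lebesgue measure zero. A countable union over $t$ completes the proof. $\square$
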